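# Recursive but Decidable: The Exact Frontier for Harmless Primary Keys in Warded Datalog+/-

Claude

*Autonomous unpublished manuscript*

## Abstract

Ontological query answering under decidable classes of tuple-generating dependencies (TGDs) typically becomes undecidable once keys are added. The usual remedies prevent the keys from merging the nulls that the TGDs invent. The harmless equality constraints of Bellomarini and Sallinger allow merging, provided that it can be postponed until the TGDs have been chased. This condition alone does not ensure decidability, because all keys are harmless for inclusion dependencies.

We determine exactly which sets of primary keys admit decidable query answering with all warded TGDs for which they are harmless. The answer depends on the graph that leads from the sorts of key attributes to the sorts of dependent attributes. If the graph is acyclic, the problem is elementary. If it has cycles, and every sort on a cycle has a single outgoing edge, coming from a one-attribute key, the problem is decidable and Ackermann-complete. In every other case it is undecidable. The upper bounds hold for weakly frontier-guarded TGDs, and the lower bounds for inclusion dependencies. For schemas with one sort we classify all sets of functional dependencies with nonempty left-hand sides. In particular, implication of inclusion dependencies in the presence of a single unary functional dependency is Ackermann-complete. All results concern entailment over arbitrary, possibly infinite, models.

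## 1 Introduction

In *ontological query answering* we are given a database $D$, a set of constraints $\Sigma$ and a query $Q$, and we ask whether $Q$ holds in every model of $D$ and $\Sigma$. In Datalog$^\pm$, the constraints are *tuple-generating dependencies* (TGDs), which may invent unknown values, and *equality-generating dependencies* (EGDs), which identify values. The most common EGDs are keys.

Bellomarini and Sallinger [3] (see also [2]) proposed *harmless* EGDs, for which one may first chase the TGDs and then apply the equalities. They state that query answering with warded TGDs and harmless EGDs is decidable, and in PTIME in data complexity. They also conjecture that harmless EGDs preserve decidability and complexity in every TGD fragment. Neither statement holds in that generality. All functional dependencies are harmless for inclusion dependencies (Lemma 3.2), and that combination is undecidable [9, 21].

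The question behind their proposal remains: *for which keys does harmlessness make reasoning decidable?* The interesting keys are the recursive ones, such as the functional part-of relation that opens [3]. Consider a help desk.

**Example 1.1.**
$$\mathit{open}(t,x)\to\exists y\ \mathit{reportsTo}(y,x),\ \mathit{delegated}(t,y)\qquad(\sigma_1)$$
$$\mathit{delegated}(t,y)\to\exists z\ \mathit{reportsTo}(y,z),\ \mathit{signs}(t,z)\qquad(\sigma_2)$$
$$\mathit{reportsTo}(x,y),\ \mathit{reportsTo}(x,y')\to y=y'\qquad(\eta_1)$$
*An open ticket is delegated to a subordinate ($\sigma_1$) and signed by that person's manager ($\sigma_2$). Nobody has two managers ($\eta_1$).* ∎

From $\mathit{open}(t_1,\mathit{ann})$ we infer $\mathit{signs}(t_1,\mathit{ann})$, and the key is needed for this. Going down the hierarchy and then up leads back to Ann, whereas going up and then down need not. An attribute that travels along *reportsTo* is therefore a counter that must not become negative, and a relation with several such attributes is a Petri net. Harmlessness, in effect, forbids testing these counters for zero. We show that this is enough for decidability. We also show that the balance is delicate: if a person determines a department as well as a manager, then some fixed set of inclusion dependencies has undecidable query answering.

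**Contribution.**

1. We introduce **sealed keys**, defined by a simple graph condition that allows recursion. We prove that **query answering with harmless sealed keys and weakly frontier-guarded TGDs is decidable**, by reduction to reachability in vector addition systems. This covers warded and guarded TGDs.
2. We prove a **trichotomy for all sets of primary keys** over sorted schemas. Under harmlessness, query answering is elementary, Ackermann-complete or undecidable, and the graph tells which. In the middle case, dropping harmlessness causes undecidability, and no primitive recursive function bounds the data complexity of all warded programs.
3. For schemas with one sort, we **classify all sets of functional dependencies** with nonempty left-hand sides by whether they can be decidably combined with arbitrary inclusion dependencies. One unary functional dependency raises the implication problem for inclusion dependencies from PSPACE-complete [8] to **Ackermann-complete**.

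**Overview.** Section 2 fixes notation. Section 3 discusses prior work, defines sealed keys and states the main theorems. Section 4 proves the lower bounds, and Section 5 gives the decision procedure. Section 6 concludes.

## 2 Preliminaries

**Relational foundations.** Every position of a relation has a *sort*, as does every constant, null and variable. All atoms respect sorts. The usual untyped setting is the case of one sort. An *instance* is a possibly infinite set of facts over constants and nulls. A *database* is a finite instance without nulls. Distinct constants denote distinct values. A *Boolean conjunctive query* (BCQ) is an existentially closed conjunction of atoms. We write $D\cup\Sigma\models Q$ if every instance that contains $D$ and satisfies $\Sigma$ satisfies $Q$.

**Dependencies.** A TGD has the form $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, and $\bar x$ is its *frontier*. It is an *inclusion dependency* (ID) if body and head are single atoms, each without constants or repeated variables.

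The *affected* positions of a set $\Sigma_T$ of TGDs form the least set containing all head positions of existential variables and of *harmful* variables. A variable is harmful if all its body occurrences are in affected positions. The set $\Sigma_T$ is *weakly frontier-guarded* if in each rule some body atom contains all harmful frontier variables. It is *warded* [16] if, whenever there are such variables, that atom can be chosen to share no harmful variable with the rest of the body. Sets of IDs are warded.

A *functional dependency* (FD) $R:X\to j$ says that $R$-facts agreeing on the positions in $X$ agree on position $j$. We always assume $X\ne\emptyset$ and $j\notin X$. The FD is *unary* if $|X|=1$. Throughout, $\Sigma_E$ is a finite set of FDs. It is a set of *primary keys* if each relation $R$ that it mentions has a set of positions $K_R$ such that the FDs on $R$ are exactly $K_R\to j$ for $j\notin K_R$.

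**The chase.** The instance $\mathit{chase}(D,\Sigma_T)$ is a model of $D\cup\Sigma_T$ that maps homomorphically into every model. Its nulls occur only in affected positions. BCQ entailment under weakly frontier-guarded TGDs is decidable in 2EXPTIME [1].

**Vector addition systems.** A *vector addition system with states* (VASS) of dimension $d$ is a finite automaton whose transitions add integer vectors to $d$ counters, which must stay nonnegative. Reachability between two configurations is in ACKERMANN, and is primitive recursive for each fixed $d$ [19]. It is ACKERMANN-hard [13, 18], and $\mathbf F_k$-hard in dimension $6k$ for $k\ge3$ [13]. Here $\mathbf F_3=\mathrm{TOWER},\mathbf F_4,\dots$ are the fast-growing complexity classes. Our hardness results use elementary reductions.

## 3 Adding Keys to Reasoning in Datalog$^\pm$

### 3.1 Prior Work

Mitchell [21] and Chandra and Vardi [9] proved undecidability for FDs with IDs by reading FDs as functions and encoding word problems. Calì, Lembo and Rosati [7] proved it for keys with IDs. The classical decidable cases restrict the TGDs. They include key-based dependencies [17], unary IDs [12], non-conflicting and separable keys [6, 7], and typed IDs with acyclic FDs [11]. The last of these is the closest precedent for our acyclic case. We instead fix the keys and allow *all* IDs. We know of no earlier decidability result of this kind for a recursive key.

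Several of our tools have precedents. Finite descriptions of the chase by types appear in [23]. Pointers into singly linked lists are modelled by counters in [5]. Our saturation follows the idea, used by Ganardi et al. [15] for bidirected pushdown VASS, of summarizing subcomputations by an ascending chain of congruences. Their problem corresponds to a single equality between given terms. A conjunctive query asks for several equalities at unknown places, and this is where ordinary VASS reachability enters. Counter machines have also been used recently in the study of linear TGDs with transitivity [14].

### 3.2 Harmless Keys

For an instance $I$, there is a least equivalence $\equiv$ on its elements whose quotient satisfies $\Sigma_E$. We call this quotient $\mathit{fold}(I)$. It is the result of applying the FDs to $I$ exhaustively. A constant denotes its class, and the fold has a *clash* if some class contains two constants. A homomorphism $I\to J$ induces one between the folds. Homomorphically equivalent instances therefore have folds that agree on clashes and on BCQs.

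**Definition 3.1.** *$\Sigma_E$ is* harmless *for $\Sigma_T$ if, for all databases $D$ and BCQs $Q$, we have $D\cup\Sigma_T\cup\Sigma_E\models Q$ exactly when $\mathit{fold}(\mathit{chase}(D,\Sigma_T))$ has a clash or satisfies $Q$.*

Definition 3.3 of [3] asks for a homomorphism from the TGD chase onto the full chase, and Section 5 of [3] obtains it by applying the EGDs afterwards. Definition 3.1 is this operational form. Our upper bounds do not cover homomorphisms unrelated to the EGD steps. Our lower bounds for harmless keys use the next lemma, in which a clash-free fold is both a universal model and an image of the TGD chase.

**Lemma 3.2.** *Suppose that in every body of $\Sigma_T$, constants and repeated variables occur only in non-affected positions. Then every $\Sigma_E$ is harmless for $\Sigma_T$. If $\Sigma_T$ consists of IDs, the fold of the chase satisfies $\Sigma_T$ even when it has a clash.*

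*Proof.* Let $I$ be the chase. The kernel of a homomorphism from $I$ to a model of $D\cup\Sigma_T\cup\Sigma_E$ contains $\equiv$. So a clash implies unsatisfiability, and a query true in the fold is entailed.

For the converse it suffices to show that a clash-free fold satisfies $\Sigma_T$. Given a match of a body, choose a preimage in $I$ for each matched fact. Non-affected positions of these preimages hold constants, which are determined by their classes. The preimages thus form a match in $I$, and we project its head witnesses to the fold. For an ID, any preimage is a match, with or without a clash. □

### 3.3 Sealed Keys

**Definition 3.3.** *The* key graph *of $\Sigma_E$ is a directed multigraph on the sorts. For each FD $R:X\to j$ and each $i\in X$, it has an edge from the sort of $R[i]$ to the sort of $R[j]$. A sort is* recursive *if it lies on a cycle, and* plain *otherwise. The set $\Sigma_E$ is* sealed *if every recursive sort has exactly one outgoing edge, and this edge comes from a unary FD. Otherwise it is* leaking.

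**Example 3.4.** *With keys underlined, $\mathit{reportsTo}(\underline{\mathit{person}},\mathit{person})$ and $\mathit{handler}(\underline{\mathit{ticket},\mathit{day}},\mathit{person})$ form a sealed set. Adding $\mathit{worksIn}(\underline{\mathit{person}},\mathit{dept})$ makes it leaking.* ∎

Let $\mathrm{QA}(\Sigma_E)$ be the problem of deciding $D\cup\Sigma_T\cup\Sigma_E\models Q$, given $D$, a BCQ $Q$, and a weakly frontier-guarded $\Sigma_T$ for which $\Sigma_E$ is promised to be harmless. The input may use additional relations, which carry no FDs. For IDs the promise always holds.

**Theorem 3.5.** *Let $\Sigma_E$ be a set of primary keys.*

1. *If its key graph is acyclic, $\mathrm{QA}(\Sigma_E)$ is decidable in elementary time.*
2. *If it is sealed and its key graph has a cycle, $\mathrm{QA}(\Sigma_E)$ is ACKERMANN-complete, and primitive recursive for each fixed query. Hardness holds for IDs and ground atomic queries.*
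3. *If it is leaking, $\mathrm{QA}(\Sigma_E)$ is undecidable, even for a fixed set of IDs and a fixed ground atomic query.*

*The upper bounds hold for all acyclic, respectively sealed, sets of FDs, also when these are part of the input.*

Let $\mathrm{Imp}(\Sigma_E)$ be the problem of deciding whether $\Sigma_T\cup\Sigma_E$ implies $\delta$, given IDs $\Sigma_T$ and an ID $\delta$.

**Theorem 3.6.** *Let $\Sigma_E$ be any set of FDs over one sort. If $\Sigma_E$ is equivalent to a subset of $\{R:A\to B,\ R:B\to A\}$ for some relation $R$ and positions $A\ne B$, then $\mathrm{QA}(\Sigma_E)$ and $\mathrm{Imp}(\Sigma_E)$ are decidable. Otherwise both are undecidable, the former already for IDs. For $\Sigma_E=\{R:A\to B\}$, both are ACKERMANN-complete.*

## 4 Sealed vs Leaking Keys

**Working definitions.** A *pattern* $S(x,y)$ is an existentially quantified conjunction of atoms over the relations of $\Sigma_E$, with free variables $x,y$ and no term repeated inside an atom. Its constants are its *parameters*. It is *functional* if $\Sigma_E$ implies $S(x,y)\wedge S(x,y')\to y=y'$. Compositions of functional patterns are functional. We write $S^n$ for the $n$-fold composition, and $S^0$ is equality.

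For primary keys, an edge of the key graph is given by a relation $R$, a key position $i$ and a non-key position $j$. Its *edge pattern* is an $R$-atom with $x$ at $i$, $y$ at $j$, fresh parameters at the other key positions, and distinct existential variables elsewhere. It is functional.

**Lemma 4.1.** *Let $\Sigma_E$ be a set of primary keys. Take finitely many edge patterns with disjoint parameters, using each edge of a unary key at most once. Assign to each a sort-respecting partial function that is undefined on all parameters. Then some instance satisfies $\Sigma_E$ and makes each pattern true on the graph of its function.*

*Proof.* Each requirement prescribes position $j$ of the $R$-fact with a certain key value. Exactly one entry of this key value is not a parameter. So $R$, $j$ and the key value determine the pattern and its argument, and no two requirements compete. Create one fact per requested key value and fill the remaining positions arbitrarily. □

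A *cycle pattern* composes the edge patterns along a simple cycle from a sort $s$ to itself. By Lemma 4.1 it can realize any function on non-parameter elements of sort $s$: pass through copies of the elements in the intermediate sorts, and apply the function on the last edge.

**From patterns to IDs.** Lemmas 4.2, 4.4 and 4.5 use rules whose body is one constant-free atom over an auxiliary relation, and whose head consists of patterns and auxiliary atoms. Their databases contain only auxiliary facts and no parameters. Their query is a ground atom $\mathit{Goal}(\bar d)$, where $\mathit{Goal}$ occurs in no body. No atom repeats a term.

Such rules are converted to IDs in two steps. First, append the parameters to all auxiliary atoms other than $\mathit{Goal}$, as constants in the database and as variables throughout the rules. Second, route each head through a fresh relation holding all its variables. Both steps preserve entailment of the query.

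The reductions also apply to $\mathrm{Imp}(\Sigma_E)$. List the constants of the converted database as $\bar e$ and read them as variables. Add the ID $\mathit{Init}(\bar e)\to\alpha$ for each database fact $\alpha$, and let $\delta$ be $\mathit{Init}(\bar e)\to\mathit{Goal}(\bar d)$. Our entailment arguments never use that constants are distinct, so they prove $\delta$. Our countermodels, extended by the fact $\mathit{Init}(\bar e)$, refute it.

### 4.1 Cycles Count

**Lemma 4.2.** *Let $\Sigma_E$ be a set of primary keys whose key graph has a cycle, or a single unary FD over one sort. Then VASS reachability reduces to $\mathrm{QA}(\Sigma_E)$ with IDs and a ground atomic query, and to $\mathrm{Imp}(\Sigma_E)$.*

*Proof.* Let $S$ be a cycle pattern. For a single FD $R:A\to B$, use the $R$-atom with $x$ at $A$, $y$ at $B$ and existential variables elsewhere, which likewise realizes any function.

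After an at most exponential expansion, each transition increments or decrements one counter by one, and we ask whether $(q_0,\bar0)$ reaches $(q_f,\bar0)$. Let $\bar x[i{:=}y]$ be $\bar x$ with its $i$-th entry replaced by $y$. A transition from $q$ to $q'$ on counter $i$ yields
$$P_q(\bar x)\to\exists y\ S(y,x_i),\ P_{q'}(\bar x[i{:=}y])\qquad\text{for an increment},$$
$$P_q(\bar x)\to\exists y\ S(x_i,y),\ P_{q'}(\bar x[i{:=}y])\qquad\text{for a decrement}.$$
Add $P_{q_f}(\bar x)\to\mathit{Goal}(\bar x)$. The database is $\{P_{q_0}(c_1,\dots,c_d)\}$ and the query is $\mathit{Goal}(\bar c)$.

If $(q,\bar n)$ is reachable, then every model has a fact $P_q(\bar a)$ with $S^{n_i}(a_i,c_i)$ for all $i$. This follows by induction on the run. An increment prolongs the $S$-path to $c_i$. For a decrement we have $n_i>0$, and functionality forces $y$ to be the next element of that path. Reachability of $(q_f,\bar0)$ thus implies the query.

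Conversely, take elements $(i,n)$ for $1\le i\le d$ and $n\in\mathbb N$, with $c_i=(i,0)$, and one more element $\bot$. Let $S$ realize
$$(i,n+1)\mapsto(i,n),\qquad(i,0)\mapsto\bot,\qquad\bot\mapsto\bot.$$
Let $P_q$ contain $((1,n_1),\dots,(d,n_d))$ whenever $(q,\bar n)$ is reachable, and all tuples containing $\bot$. Let $\mathit{Goal}$ equal $P_{q_f}$. An illegal decrement produces $\bot$. A tuple containing $\bot$ can always keep it, since $S(\bot,\bot)$ holds. So this is a model, and it satisfies the query only if $(q_f,\bar0)$ is reachable. □

**Corollary 4.3.** *Let $\Sigma_E$ be a set of primary keys whose key graph has a cycle.*

1. *For each $k\ge3$ there are a fixed warded $\Sigma_T$, for which $\Sigma_E$ is harmless, and a fixed query whose data complexity is $\mathbf F_k$-hard.*
2. *Without the harmlessness promise, query answering under $\Sigma_E$ and warded TGDs is undecidable.*

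*Proof.* (1) Fix $d=6k$ and store the transitions in the database. Use
$$P(q,\bar x),\ \mathit{Inc}_i(q,q')\to\exists y\ S(y,x_i),\ P(q',\bar x[i{:=}y]),$$
the analogous decrement rules, and the query $P(q_f,\bar c)$. The only repeated body variable is $q$, which occurs in non-affected positions. The rules are therefore warded, and Lemma 3.2 applies.

(2) Express a zero test by $P_q(\bar x[i{:=}c_i])\to P_{q'}(\bar x[i{:=}c_i])$. Both directions of Lemma 4.2 remain valid, so we can simulate two-counter machines [20]. □

### 4.2 Leaks Compute

**Lemma 4.4.** *Let $S,G$ be functional patterns, and let $e_0,e_1,0,1,2,\dots$ be distinct constants that are not parameters. Suppose that for every $H\subseteq\mathbb N$ some instance satisfies $\Sigma_E$ together with*
$$S(n,n+1)\ \text{ for all } n,\qquad G(n,e_1)\ \text{ for } n\in H,\qquad G(n,e_0)\ \text{ for } n\notin H.$$
*Then $\mathrm{QA}(\Sigma_E)$ is undecidable for fixed IDs and a fixed ground atomic query, and $\mathrm{Imp}(\Sigma_E)$ is undecidable.*

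*Proof.* We use a Collatz-like function, following Minsky [20] and Conway [10]. Fix a deterministic two-counter machine for which halting from a given configuration is undecidable. Its states are $0,\dots,L-1$, state $0$ halts, and we may assume that every instruction changes the state.

Encode $(q,i,j)$ as $q+L2^i3^j$. An instruction multiplies the factor $u$ in $q+Lu$ by $2$ or $3$, or tests divisibility and divides if possible. It thus makes sense for every $u\in\mathbb N$. This defines $\kappa:\mathbb N\to\mathbb N$, where we put $\kappa(Lu)=0$. For $m=6L$ there are natural numbers $a_r$ with
$$\kappa(r+mk)=\kappa(r)+a_rk\qquad(1\le r\le m,\ k\ge0),$$
and $\kappa(r)\ne r$. The set $H$ of numbers whose $\kappa$-orbit contains $0$ is undecidable, and $n\in H$ iff $\kappa(n)\in H$.

Take the following rules, where $y'$ is $y$ itself if $a_r=0$:
$$P_r(x,y)\to\exists x',y'\ S^m(x,x'),\ S^{a_r}(y,y'),\ P_r(x',y'),$$
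$$P_r(x,y)\to\exists z\ G(x,z),\ G(y,z),$$
$$\mathit{Next}(x,y)\to S(x,y),\qquad\mathit{Mark}(x,z)\to G(x,z),$$
$$\mathit{Start}(x)\to\exists z\ G(x,z),\ \mathit{Goal}(z).$$
On input $n$, the database contains $\mathit{Start}(n)$, $\mathit{Mark}(0,e_1)$, all facts $P_r(r,\kappa(r))$, and a $\mathit{Next}$-chain from $0$ to the largest number mentioned. The query is $\mathit{Goal}(e_1)$.

In a model, write $\hat\imath$ for the $S^i$-successor of $0$, which is unique if it exists. By induction on $k$, the elements corresponding to $r+mk$ and $\kappa(r+mk)$ exist and are related by $P_r$. So $\hat\imath$ and $\widehat{\kappa(i)}$ have the same $G$-value for all $i\ge1$. If $n\in H$, the $G$-value of $n$ is that of $0$, and the query holds.

If $n\notin H$, take the instance provided for $H$. Add the database, all facts $P_r(r+mk,\kappa(r+mk))$, and $\mathit{Goal}(e_0)$. This is a countermodel. □

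*Proof of Theorem 3.5(3).* Let the recursive sort $s$ violate Definition 3.3, and let $S$ be the pattern of a simple cycle through $s$. If $s$ has a second outgoing edge, let $G$ be its edge pattern. Otherwise, the cycle leaves $s$ by an edge of a non-unary key, and we let $G$ be a second pattern for that edge, with new parameters. Lemma 4.1 supplies the hypothesis of Lemma 4.4. □

### 4.3 Arbitrary Functional Dependencies over One Sort

General FDs may force patterns to be injective. For this situation we adapt the word-problem technique of [9, 21].

**Lemma 4.5.** *Let $S_1,S_2$ be functional patterns over one sort. Suppose that, whenever $\pi_1,\pi_2$ are permutations of a countable set $V$ of non-parameters with $\pi_1(x)\ne\pi_2(x)$ for all $x$, some instance satisfies $\Sigma_E$ and all $S_p(x,\pi_p(x))$. Then $\mathrm{QA}(\Sigma_E)$ with IDs and $\mathrm{Imp}(\Sigma_E)$ are undecidable.*

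*Proof.* Take a finitely presented group $\mathcal G$ with undecidable word problem [4]. Present it as a monoid with generators $g_0,\dots,g_{k-1}$, where $k\ge2$, and relations $u=1$ for nonempty words $u$. Let $Z_i$ be $S_1^i$, followed by $S_2$, followed by $S_1^{k-i}$. Define $Z_u$ for a word $u$ by composition. For a nonempty input word $w$, take the following rules, for all $i$ and all relators $u$:
$$\mathit{Elt}(x)\to\exists y\ Z_i(x,y),\ \mathit{Elt}(y),\qquad\mathit{Elt}(x)\to Z_u(x,x),$$
$$\mathit{Start}(x)\to\exists y\ Z_w(x,y),\ \mathit{Goal}(y).$$
No atom of $Z_u$ contains both free variables, so no atom repeats a term. The database is $\{\mathit{Elt}(c),\mathit{Start}(c)\}$ and the query is $\mathit{Goal}(c)$.

In any model, the $Z_i$ define an action of $\mathcal G$ on $\mathit{Elt}$. Hence $w=1$ implies the query. If $w\ne1$, put $V=\mathcal G\times\mathbb Z_k$, $\pi_1(g,i)=(g,i+1)$ and $\pi_2(g,i)=(gg_i,i)$. Then $Z_i$ maps $(g,0)$ to $(gg_i,0)$. Setting $\mathit{Elt}=\mathcal G\times\{0\}$, $c=(1,0)$ and $\mathit{Goal}=\{(w,0)\}$ gives a countermodel. □

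*Proof of the undecidability part of Theorem 3.6.* Let $\mathrm{cl}$ denote closure of sets of positions under the FDs of a relation. A set of tuples satisfies these FDs iff the set of positions on which any two tuples agree is closed. For a closed set $W$, write $[A]=\mathrm{cl}(W\cup\{A\})\setminus W$. A *dependent pair over $W$* is an unordered pair $\{A,B\}$ of distinct positions outside $W$ with $B\in[A]$ or $A\in[B]$. An implied FD $X\to B$ with $X$ minimal gives, for any $A\in X$, a dependent pair $\{A,B\}$ over $\mathrm{cl}(X\setminus\{A\})$.

*Case 1: some relation has two dependent pairs over the same $W$, or two relations carry FDs.* Each pair yields a functional pattern, with parameters on $W$, $x$ at the determining position $A$, and $y$ at the determined position $B$. For each $v\in V$ create a tuple with the parameters on $W$ and $\rho_j(v)$ at each $j\notin W$, where the $\rho_j$ are permutations of $V$. Distinct tuples agree exactly on $W$, so the FDs hold. Two distinct pairs form a forest, so we can arrange $\rho_B=\pi_p\circ\rho_A$ for the $p$-th pair, $p=1,2$. With two relations, do this for one pair in each. Lemma 4.5 applies.

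*Case 2: otherwise.* If all minimal implied FDs are unary, taking $W=\emptyset$ shows that $\Sigma_E$ has the decidable form of the theorem. So let $X\to B$ be minimal with distinct $A,A'\in X$, and put $W=\mathrm{cl}(X\setminus\{A,A'\})$. By minimality, $A,A',B\notin W$, $B\notin[A]\cup[A']$, $A\notin[A']$ and $A'\notin[A]$.

There is at most one dependent pair over $W$. A position $j\in[A]\cap[A']$ would give two, so $[A]\cap[A']=\emptyset$. For the same reason, $[A]$ meets $[B]$ only if $A\in[B]$, and likewise for $A'$. Moreover, $A$ and $A'$ cannot both lie in $[B]$. By symmetry we may assume that $[A]\cap[B]=\emptyset$, and that either $[A']\cap[B]=\emptyset$ or $[A']\subseteq[B]$.

For $p=1,2$, let $S_p$ be the atom with parameters $c_j$ at $j\in W$, parameters $c_{j,p}$ at $j\in[A']$, $x$ at $A$, $y$ at $B$, and existential variables elsewhere. Both patterns are functional. Given functions $h_1,h_2$ with domain $V$, create one tuple for each $v\in V$ and $p\in\{1,2\}$:

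| position $j$ in | $W$ | $[A']$ | $[A]$ | $[B]\setminus[A']$ | elsewhere |
|---|---|---|---|---|---|
| value | $c_j$ | $c_{j,p}$ | $v$ | $h_p(v)$ | $(v,p)$ |

Then $S_p(v,h_p(v))$ holds. If $[A']\cap[B]=\emptyset$, take $h_p=\pi_p$ as in Lemma 4.5. If $[A']\subseteq[B]$, take $V=\mathbb N$, let $h_1(n)=n+1$, and let $h_2(n)$ be $e_1$ or $e_0$ according to whether $n\in H$. In both cases, two distinct tuples agree exactly on one of $W$, $W\cup[A]$, $W\cup[A']$ and $W\cup[B]$. These sets are closed, so Lemma 4.5 or Lemma 4.4, respectively, applies. □

## 5 Conjunctive Query Answering with Sealed Keys

The upper bounds follow from a statement that does not mention harmlessness.

**Theorem 5.1.** *Given a database $D$, weakly frontier-guarded TGDs $\Sigma_T$, sealed FDs $\Sigma_E$ and a BCQ $Q$, one can compute in elementary time a VASS reachability instance that is positive iff $\mathit{fold}(\mathit{chase}(D,\Sigma_T))\models Q$. Its dimension is at most twice the number of argument positions in $Q$. If the key graph is acyclic, no counters are needed.*

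We first arrange the chase as a regular tree. We then saturate the tree so that every equality has a proof that only climbs and then descends. Finally, a VASS follows several such proofs at once.

Let $C$ be the set of constants in the input. For each $c\in C$, add to $D$ a fact $\mathit{Is}_c(c)$ with a fresh predicate. In $Q$, replace each constant $c$ by a variable $x_c$ and add the atom $\mathit{Is}_c(x_c)$. Thus $Q$ is constant-free. Clashes are detected by the queries $\exists x\,\mathit{Is}_c(x)\wedge\mathit{Is}_{c'}(x)$ for distinct $c,c'$ of the same sort.

### 5.1 The Chase as a Regular Tree

Let $X\supseteq C$ be a finite set of constants and nulls, called *names*. A *small query over $X$* is a BCQ that may mention names from $X$ and has at most $\lambda$ atoms, where $\lambda\ge1$ bounds the number of atoms in a body of $\Sigma_T$. Up to renaming variables there are finitely many.

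For a finite set $\Delta$ of BCQs, let $\mathrm{Th}_X(\Delta)$ be the set of small queries over $X$ entailed by $\Delta\cup\Sigma_T$, treating names as constants. It is computable by freezing the variables of $\Delta$ and applying [1]. Since only TGDs are involved, these entailments remain valid if several names denote the same element.

We build a tree whose nodes $v$ have labels $(X_v,I_v,\Gamma_v)$. The root has label $(C,D,\mathrm{Th}_C(D))$. A node $v$ has a child $v'$ for each rule $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ and each tuple $\bar a$ over $X_v$ such that

- $\exists\bar y\,\phi(\bar a,\bar y)\in\Gamma_v$, and
- $\bar a$ assigns members of $C$ to the non-harmful variables.

With fresh nulls $\bar\nu$, the label of this child is
$$X_{v'}=C\cup\bar a\cup\bar\nu,\qquad I_{v'}=\psi(\bar a,\bar\nu),\qquad\Gamma_{v'}=\mathrm{Th}_{X_{v'}}(\Gamma_v\cup I_{v'}).$$
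The nodes containing a given name form a connected set. Let $U=\bigcup_vI_v$.

**Lemma 5.2.** *$U$ is homomorphically equivalent to $\mathit{chase}(D,\Sigma_T)$.*

*Proof.* We map $U$ into any model of $D\cup\Sigma_T$ from the root down, keeping each $\Gamma_v$ true. At a child, the body of its rule is true, so the model has witnesses for $\bar\nu$. Then $\Gamma_{v'}$ is true as well. It remains to prove $U\models\Sigma_T$.

For a child $v'$ of $v$, the sets $\Gamma_v$ and $\Gamma_{v'}$ contain the same small queries over $X_v\cap X_{v'}$. One inclusion holds by definition. The other holds because $\Gamma_v\cup\Sigma_T$ entails $\exists\bar z\,\psi(\bar a,\bar z)$, and $\Gamma_v=\mathrm{Th}_{X_v}(\Gamma_v)$.

We claim that every small query $q$ over $X_v$ that is true in $U$ belongs to $\Gamma_v$. We use induction on the size of a finite connected set $N\ni v$ of nodes whose facts contain a match of $q$. Replace the variables matched into $X_v$ by their values. Assign each atom to a node of $N$ containing its image. The atoms assigned to $v$ lie in $I_v\subseteq\Gamma_v$.

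For each neighbour $w\in N$ of $v$, let $q_w$ consist of the atoms assigned to the component of $w$ in $N\setminus\{v\}$. By connectedness, the names in $q_w$ lie in $X_v\cap X_w$, and different $q_w$ share no variable. By induction $q_w\in\Gamma_w$, hence $q_w\in\Gamma_v$. These pieces together entail $q$, which proves the claim.

By construction, nulls occur in $U$ only in affected positions. A match of a rule body therefore sends non-harmful variables into $C$. The harmful frontier variables occur in one atom, so all frontier values lie in some $X_v$. By the claim, $v$ has a child that supplies the head. □

Up to renaming nulls there are at most doubly exponentially many labels, and a label determines those of the children. Choose a representative of each label and call it a *type*. For each child of each type, record its type and the renaming used. This finite description of the tree is computable in elementary time. It gives each node $v$ a type $\tau_v$ and a fixed identification of $X_v$ with the names of $\tau_v$, which we leave implicit.

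### 5.2 Saturating the Equalities

**Terms.** Introduce a function symbol $g$ for each FD $R:\{i_1,\dots,i_r\}\to j$. Let $T_v$ be the set of well-sorted terms over $X_v$. Let $E_v$ consist of the equations $g(a_{i_1},\dots,a_{i_r})=a_j$, for all FDs and all corresponding facts $R(\bar a)\in I_v$.

As $\Sigma_E$ is sealed, each recursive sort is an argument of exactly one symbol. That symbol is unary and returns a recursive sort. We write $f$ for all these symbols. Every other symbol has only plain argument sorts.

A *base term* is a term without $f$. The plain sorts induce an acyclic graph, so the depth of base terms is bounded by the number of sorts. Let $M$ be an elementary bound on the number of base terms at a node. Every term is uniquely of the form $f^ib$ with $b$ a base term, where $i=0$ if the sort is plain. We call $i$ its *height*.

**Representing congruences.** Order terms by height, breaking ties by a fixed order on base terms. For a congruence $\theta$ and a base term $b$, let $\ell_\theta(b)$ be the least $i$ such that $f^ib$ is equivalent to a smaller term, or $\infty$ if there is none. The *rules* of $\theta$ equate $f^{\ell_\theta(b)}b$ with the least term of its class, for each finite $\ell_\theta(b)$.

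Applying $f$ preserves both $\theta$ and the order. So the terms that are not least in their class are exactly the terms $f^ib$ with $i\ge\ell_\theta(b)$. Two facts follow.

- **(R1)** Two terms are $\theta$-equivalent iff they are connected by steps $f^{n+i}b\leftrightarrow f^{n+j}b'$, where $n\ge0$ and $f^ib=f^jb'$ is a rule.
- **(R2)** If $\theta\subsetneq\theta'$, then $\ell_{\theta'}\le\ell_\theta$ pointwise and $\ell_{\theta'}\ne\ell_\theta$.

**Lemma 5.3.** *Let $\theta$ be the congruence on $T_v$ generated by equations of height at most $L$, and let $Y\subseteq X_v$. The rules of the restriction of $\theta$ to terms over $Y$ have height at most $M(L+1)$. They are computable in time elementary in $M$, $L$ and the input.*

*Proof.* The set $\mathcal Z$ of terms of height at most $L$ is closed under subterms and has at most $N=M(L+1)$ elements. Compute the congruence closure of the equations within $\mathcal Z$ [22]. The quotient is a partial algebra in which only $f$ can be undefined. Attach a fresh infinite $f$-path to each class of recursive sort on which $f$ is undefined.

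The resulting algebra satisfies the equations. Conversely, a term evaluating to the class of $z\in\mathcal Z$ is $\theta$-equivalent to $z$, and a term evaluating to the $n$-th point of the path attached to that class is $\theta$-equivalent to $f^nz$. So $\theta$ is equality of values in this algebra.

Let $b$ be a base term over $Y$ of recursive sort, and let $\ell$ refer to the restriction. If $b,fb,\dots,f^Nb$ all evaluate into the finite part, two of them coincide and $\ell(b)\le N$. Otherwise $f^ib$ lies on an attached path for all $i\ge N$. Suppose that $\ell(b)=i$ with $N<i<\infty$, witnessed by a smaller term $f^jb'$. Base terms evaluate into the finite part, so $j\ge1$. Points of attached paths have unique $f$-preimages. Hence $f^{i-1}b$ is equivalent to the smaller term $f^{j-1}b'$, a contradiction.

The rules are found by evaluating all terms over $Y$ of height at most $N$. □

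**Saturation.** We maintain a congruence $\Theta(\tau,\alpha)$ for each type $\tau$ and each set $\alpha$ of equations between its terms of plain sort. There are elementarily many such pairs. Initially $\Theta(\tau,\alpha)$ is generated by $E_\tau\cup\alpha$. We repeat the following update until nothing changes.

1. Choose $(\tau,\alpha)$ and a child of $\tau$, say of type $\tau'$. Call a term *shared* if all its names belong to both parent and child.
2. Let $\alpha'$ consist of the equations of $\Theta(\tau,\alpha)$ between shared terms of plain sort.
3. Add to $\Theta(\tau,\alpha)$ all equations of $\Theta(\tau',\alpha')$ between shared terms, of any sort, and take the generated congruence.

Only equations of plain sort are passed downwards. This keeps the table finite. It suffices because an equality between terms of recursive sort can propagate only through $f$.

**Lemma 5.4.** *Saturation terminates in elementary time.*

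*Proof.* Let $P$ be the total number of coordinates of the vectors $\ell_{\Theta(\tau,\alpha)}$. Initially the finite coordinates are at most $2M$, by Lemma 5.3. Suppose that they are at most $L\ge1$. Applying Lemma 5.3 to the child and then to the parent bounds them after an update by $M(M(L+1)+1)\le3M^2L$.

By (R2), coordinates never increase. The largest finite coordinate can therefore grow only when some coordinate changes from $\infty$ to a number, which happens at most $P$ times. So finite coordinates never exceed $L^*=2M(3M^2)^P$. By (R2) again, at most $P(L^*+1)$ updates change the table. □

Using the final table, put $\alpha_v=\emptyset$ at the root and $\theta_v=\Theta(\tau_v,\alpha_v)$ at every node. For a child $v'$ of $v$, obtain $\alpha_{v'}$ from $\theta_v$ as in step 2. The pair $(\tau_v,\alpha_v)$ is the *kind* of $v$. It determines $\theta_v$ and the kinds of the children. We have $E_v\subseteq\theta_v$, and the following properties hold.

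- **(S1)** On the terms shared by $v$ and a child $v'$, we have $\theta_{v'}\subseteq\theta_v$.
- **(S2)** On shared terms of plain sort, $\theta_v$ and $\theta_{v'}$ coincide.
- **(S3)** Every interpretation of the names in an algebra that satisfies all $E_v$ satisfies all $\theta_v$.

The first two hold because the table is stable and $\alpha_{v'}\subseteq\theta_{v'}$. For (S3), fix such an interpretation. Saturation has this invariant: if $\alpha$ holds at a node of type $\tau$, then so does $\Theta(\tau,\alpha)$. It is true initially. An update preserves it, by applying it first at the node and then at the chosen child. Induction from the root now gives (S3).

### 5.3 Equality Proofs Climb and Then Descend

Let $\sim$ be the transitive closure of $\bigcup_v\theta_v$. A *chain* from $s\in T_u$ to $t\in T_v$ consists of a walk $u=v_0,\dots,v_n=v$ in the tree and terms $s=t_0,\dots,t_{n+1}=t$ with $t_i\mathrel{\theta_{v_i}}t_{i+1}$. The nodes containing a given term form an intersection of subtrees, so they are connected. Hence $s\sim t$ iff such a chain exists.

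**Lemma 5.5.** *A shortest chain first climbs towards the root and then descends. On names, $\sim$ is the equivalence $\equiv$ that defines $\mathit{fold}(U)$.*

*Proof.* Suppose that $v_{i-1}=v_{i+1}$ is the parent of $v_i$. Then $t_i$ and $t_{i+1}$ are shared. By (S1), $t_{i-1}\mathrel{\theta_{v_{i-1}}}t_{i+2}$, and the chain can be shortened. This proves the first statement. For terms of plain sort, (S2) removes every backtrack, so a shortest chain follows the simple path from $u$ to $v$.

Next, suppose that $g(\bar s)\in T_u$, $g(\bar t)\in T_v$ and $s_i\sim t_i$ for all $i$. We claim that $g(\bar s)\sim g(\bar t)$. If $g$ is $f$, apply $f$ to every term of a chain. Otherwise all arguments have plain sort. Their shortest chains follow the same path, and we apply $g$ to them simultaneously.

Since $E_v\subseteq\theta_v$, the claim shows that $U/{\sim}$ satisfies $\Sigma_E$. Thus ${\equiv}\subseteq{\sim}$. Conversely, each FD defines a partial function on $U/{\equiv}$. Extend these to total functions, adding elements if necessary. All $E_v$ hold in this algebra, so ${\sim}\subseteq{\equiv}$ on names by (S3). □

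### 5.4 The Reasoning Algorithm

*Proof of Theorem 5.1.* Let $Q$ have atoms $\beta_1,\dots,\beta_k$. Join consecutive occurrences of each variable by a *link*, and call the two occurrences its *ends*. There are at most as many links as argument positions in the original query.

By Lemmas 5.2 and 5.5, the fold satisfies $Q$ iff there are nodes $v_a$ and facts $\gamma_a\in I_{v_a}$ with the predicate of $\beta_a$, for $1\le a\le k$, such that the two names at the ends of each link are $\sim$-equivalent. By Lemma 5.5, this equivalence means that both names are reached by descending chains from one term at a common ancestor of the two nodes. We call that ancestor the *apex* of the link. It may be one of the two nodes.

The VASS moves tokens $1,\dots,k$ down the tree. Its control state records

- a partition of the tokens into groups;
- for each group, a kind or the mark *stopped*;
- which links have been *started*;
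- for each end of a started link, a base term over the names of its token's group.

There is one counter per end. An end with base term $b$ and counter value $n$ represents the term $f^nb$. Initially all tokens form one group with the kind of the root, no link is started, and all counters are zero. Groups that have not stopped make the following moves.

1. **Start.** Choose an unstarted link whose tokens are in one group. Give both ends the same base term $b$. If $b$ has recursive sort, enter an auxiliary state, increment both counters together any number of times, and return.
2. **Rewrite.** For an end holding $b$, choose a rule $f^ib=f^jb'$ of the group's congruence, read in either direction. Subtract $i$ from its counter, then add $j$, and replace $b$ by $b'$.
3. **Split.** Divide a group into two groups of the same kind.
4. **Descend.** Move a group to a child, provided that all base terms held by its ends are shared with that child. Update the kind and rename these terms.
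5. **Stop.** Mark a group $\{a\}$ as stopped, provided that all its links are started and its type has a fact with the predicate of $\beta_a$ whose argument at each end in $\beta_a$ is the base term held by that end. The counters of these ends are not changed again.

When all tokens have stopped, the VASS enters a final state. The target is this state with all counters zero.

Given a successful run, assign to each group the node reached by its Descend moves. The two ends of a link start with the same term. By (R1), the term represented by each end stays in the same $\sim$-class. Since the counters end at zero, the final terms are the arguments of the facts chosen at the Stop moves. These facts form a match of $Q$ in the fold.

Conversely, fix a match, together with an apex and two descending chains for each link. Process the relevant nodes from the root down. At a node $w$, one group holds the tokens $a$ for which $v_a$ is $w$ or lies below it. Start the links with apex $w$. For every started end in the group, perform the step of its chain at $w$ by Rewrite moves, which (R1) permits. Split off and stop each token with $v_a=w$. Its ends now represent names, so its counters are zero. Split the other tokens according to the child they need, and descend. This run reaches the target.

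The construction is elementary by Lemma 5.4. Without recursive sorts every term has height zero, and the counters are never used. □

*Proof of Theorem 3.5(1) and (2).* By harmlessness, it suffices to apply Theorem 5.1 to $Q$ and to the polynomially many clash queries. In the acyclic case this is reachability in finite graphs of elementary size. In the sealed case it is in ACKERMANN. For fixed $Q$ the dimension is bounded, so it is primitive recursive [19]. Hardness is Lemma 4.2. □

*Proof of the decidability part of Theorem 3.6.* The empty set and $\{R:A\to B\}$ are sealed, so Theorem 5.1 evaluates queries on their folds.

For $\{R:A\to B,\ R:B\to A\}$, construct $\sim$ for the first FD alone. Define $s\approx t$ iff $f^is\sim f^it$ for some $i$. This is an equivalence, and $s\approx t$ iff $fs\approx ft$. Hence $U/{\approx}$ satisfies both FDs. In any quotient satisfying both, the partial function $f$ is injective, and attaching fresh infinite paths makes it a total injection. By (S3), that quotient identifies all $\approx$-equivalent names. So $\approx$ defines the fold. To evaluate $Q$ on it, let the VASS decrement the two counters of any link together in its final state.

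This decides $\mathrm{QA}(\Sigma_E)$ in all three cases. For $\mathrm{Imp}(\Sigma_E)$, freeze the body of $\delta$ into a database $D$. By Lemma 3.2, $\mathit{fold}(\mathit{chase}(D,\Sigma_T))$ satisfies $\Sigma_T\cup\Sigma_E$, with or without a clash. Every match of the body of $\delta$ in a model of $\Sigma_T\cup\Sigma_E$ extends to a homomorphism from this fold. Thus $\delta$ is implied iff the fold satisfies the frozen head of $\delta$, which is again a VASS reachability question. Hardness for $\{R:A\to B\}$ is Lemma 4.2. □

## 6 Conclusion

For primary keys, we now know exactly what harmlessness achieves. Without it, every cycle of the key graph makes query answering with warded TGDs undecidable. With it, precisely the sealed sets are decidable, and those with a cycle are as hard as Petri net reachability. The same analysis locates the decidability boundary for a fixed set of FDs over one sort combined with arbitrary IDs.

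Several questions remain. We have not determined the exact complexity of the acyclic case, or of a pair of mutually inverse unary FDs. Over several sorts, being sealed is sufficient for arbitrary FDs, but our classification is complete only for primary keys. Finally, our results do not address entailment over finite models.
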